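# ON ESTIMATION OF A DENSITY AND ITS DERIVATIVES AT THE BEST LOCAL RATE

Claude

*Autonomous unpublished manuscript*

## Summary

Let $f$ be a density on the line which is Hölder of order $s$ near $x$ and may have zeros, and let $p<s$. Le Cam's two-point bound limits the accuracy with which $f^{(p)}(x)$ can be estimated at this particular $f$. We evaluate the bound, up to constants, for every $f$ and $s$. We then give an estimator, using only an upper bound on $s$, which attains it up to a constant at confidence level $1-O(n^{-2})$, simultaneously at all $x$. For $s>2$ new rates appear near the zeros of $f$. In dimension $d\geqq 2$, with the Hölder class known, the bound is attainable within a factor $\log n$ if $s\leqq 4$. If $s>4$, every estimator of a first partial derivative misses it by a power of $n$ at some density.

*AMS subject classification:* Primary 62G07; Secondary 62C20, 60F15.

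*Key words and phrases:* Density, derivatives, zeros, local minimax rates, Hellinger modulus, almost sure convergence.

## 1. Introduction

Let $X_1,\cdots,X_n$ be independent observations from a distribution $F$ with density $f$. For a recursive kernel estimator of $f^{(p)}$, Cheng [3] showed that the uniform error is almost surely of order $n^{-(s-p)/(2s+1)}$, apart from logarithmic factors, when $f$ has a bounded continuous $s$th derivative and a moment of some positive order. See Silverman [16] for ordinary kernel estimators. Such rates describe the worst point of the worst density. We ask how well $f^{(p)}(x)$ can be estimated at a *given* density and a *given* point, and whether one estimator can do that well at all of them.

A natural yardstick is the *local modulus* $\Omega_p(x,\eta)$. It is the largest value of $|g^{(p)}(x)-f^{(p)}(x)|$ over densities $g$ of comparable smoothness with

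$$H^2(f,g)=\int(\sqrt f-\sqrt g)^2\leqq\eta .$$

For $\eta$ of order $1/n$, even a statistician who is told that the density is either $f$ or $g$ cannot do better. The global form of this quantity was studied by Donoho and Liu [4]. Its use as a benchmark for individual functions follows Cai and Low [2].

The closest earlier work is that of Patschkowski and Rohde [14]. For $p=0$ and $s\leqq 2$ they found, up to logarithms, the local rate $n^{-s/(s+1)}+(f(x)/n)^{s/(2s+1)}$ and its multivariate analogue. They conjectured that the case $s>2$ behaves differently; see also Han, Jiao, Weissman and Wu [9], Section 1.1. Ray and Schmidt-Hieber [15] obtained bounds of the same type for $s>2$ in a Gaussian model, under a flatness condition which excludes zeros such as that of $y^2$. Goldenshluger and Lepski [7] adapted the bandwidth of a kernel estimator to its local variance.

In this paper we treat every $s$ and every $p<s$, with no condition on the zeros. Theorem 2.1 expresses the local modulus on the line through a finite moment matrix. For instance, if $f(y)$ behaves like $y^2$ near $0$ and $s>2$, then for $|x|\leqq c\eta^{1/(2s-1)}$,

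$$\Omega_0(x,\eta)\asymp\eta^{2/3}+|x|\,\eta^{(s-1)/(2s-1)} .$$

This can be smaller, by a power of $n$, than the standard deviation of a kernel estimator with any deterministic bandwidths tending to zero. Theorem 2.2 shows that a local polynomial fit, weighted by nearest neighbor distances, has error $O(\Omega_p(x,\log n/n))$ almost surely, simultaneously in $x$. It needs only an upper bound on $s$, and no tail condition.

Theorem 2.3 determines how far this extends to $R^d$. For a known Hölder class, the local modulus is attainable for all derivatives up to logarithmic factors *if and only if $d=1$ or $s\leqq4$*.

The error at points of low density matters for the applications mentioned in [3], empirical Bayes rules and Fisher information, since both involve $f'/f$. The estimators given here are not recursive.

## 2. Main results

For $s>0$ let $m$ be the largest integer strictly less than $s$. Let $[u]_{s,U}$ be the largest of the Hölder constants of order $s-m$, on the set $U$, of the $m$th order derivatives of $u$. Fix $x\in R^d$, $0<a\leqq\infty$ and $L>0$, and put $U=\{y:|y-x|<a\}$. Let $\mathcal F(s,L,U)$ be the class of densities with $[f]_{s,U}\leqq L$. If $Tu$ is a linear combination of the derivatives of $u$ at $x$ of order at most $m$, define for $f\in\mathcal F(s,L,U)$

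$$\Omega(T,\eta)=\sup\{|Tg-Tf|:\ g\in\mathcal F(s,2L,U),\ H^2(f,g)\leqq\eta\}.\tag{2.1}$$

By convexity, $\Omega(T,K\eta)\leqq K\Omega(T,\eta)$ for $K\geqq1$. For $d=1$ and $Tu=u^{(p)}(x)$ we write $\Omega_p(x,\eta)$.

Let $d=1$ and $J_h=[x-h,x+h]$. Let $\ell$ be the smallest positive root of

$$L^2\ell^{2s+2}=\eta\,(F(J_\ell)+\eta).\tag{2.2}$$

A *radius function* is a positive function $r$ with Lipschitz constant at most one such that

$$\eta/2\leqq F([y-r(y),y+r(y)])\leqq2\eta\qquad\text{for all }y .$$

An example is the least radius at which this mass equals $\eta$. Fix an integer $N\geqq s$ and put

$$\rho_h=\min(r,h),\qquad W_h=\eta/\rho_h,\qquad \|u\|_h^2=\int_{J_h}u^2/W_h ,$$

$$\omega_p(h)=\sup\{|Q^{(p)}(x)|:\ Q\text{ a polynomial},\ \deg Q<N,\ \|Q\|_h^2\leqq\eta\}.$$

Equivalently, $\omega_p(h)=p!\,\eta\,[(G^{-1})_{pp}]^{1/2}$, where $G_{ij}=\int_{J_h}(y-x)^{i+j}\rho_h(y)\,dy$ for $0\leqq i,j<N$.

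Our first theorem evaluates the local modulus.

**THEOREM 2.1.** *Assume that*

(i) *$d=1$, $0\leqq p<s\leqq N$ and $f\in\mathcal F(s,L,U)$;*

(ii) *$0<\eta\leqq\eta_0$, where $\eta_0=\eta_0(s,L,a)$ is sufficiently small, and $r$ is a radius function.*

*Then, with positive constants $c$ and $C$ depending only on $N$,*

$$c\,\omega_p(h)\leqq\Omega_p(x,\eta)\leqq C\,\omega_p(h)\qquad\text{for }\ell/2\leqq h\leqq\ell .\tag{2.3}$$

PROOF. The proof rests on Lemmas 2.1 to 2.5. The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ means equality up to such constants. We take $\eta_0$ so small that $J_{3\ell}\subset U$. We fix a smooth radial function $\chi$, with $0\leqq\chi\leqq1$, which equals one near $0$ and is supported in the open unit ball.

For a function $W\geqq0$ put

$$\mathcal H_W(u)=\int\frac{u^2}{W+|u|}.$$

The integrand is convex in $u$ and increasing in $|u|$. The inequalities

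$$\mathcal H_W(u+v)\leqq2\mathcal H_W(u)+2\mathcal H_W(v),\qquad \mathcal H_W(\Lambda u)\geqq\Lambda\mathcal H_W(u)\quad(\Lambda\geqq1)\tag{2.4}$$

hold for the integrands, and hence for integrals over any set. If $f+u\geqq0$, then $\mathcal H_f(u)/4\leqq H^2(f,f+u)\leqq2\mathcal H_f(u)$.

**LEMMA 2.1.** *Let $d\geqq1$, $f\in\mathcal F(s,L,U)$, $\eta\leqq\eta_0(d,s,L,a)$ and $K\geqq1$. If $u$ is integrable, $u\geqq-Kf$, $[u]_{s,U}\leqq KL$ and $\mathcal H_f(u)\leqq K\eta$, then $|Tu|\leqq400K\,\Omega(T,\eta)$.*

PROOF. Put $u_1=u/(100K)$, $Z=\int(f+u_1)$ and $g=(f+u_1)/Z$. Then

$$|\sqrt Z-1|\leqq H(f,f+u_1)\leqq(\eta/50)^{1/2},$$

so $g$ is admissible in (2.1). Since $Tu_1=Z(Tg-Tf)+(Z-1)Tf$, we get $|Tu_1|\leqq2\Omega+\sqrt\eta\,|Tf|$.

On the ball of radius $\min(a,1)$ about $x$, the Taylor polynomial of $f$ has bounded $L_1$ norm. Hence the derivatives of $f$ of order at most $m$ are bounded there, uniformly over the class. We may therefore fix $\delta$ so that $\chi_1(y)=\chi((y-x)/\delta)$ has $\int\chi_1f\leqq1/2$ and $[\chi_1f]_{s,U}$ is bounded. For small $\eta$ the density $f\{1+\sqrt\eta(\chi_1-\int\chi_1f)\}$ is admissible in (2.1). Thus $\sqrt\eta\,|Tf|\leqq2\Omega$, and the lemma follows.

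The next lemma removes minima one at a time, a device familiar from the work of Bony [1] on sums of squares.

**LEMMA 2.2.** *There is $C_0=C_0(m)$ with the following property. Let $\varphi\geqq0$ on $J_{3h}$ and $[\varphi]_{s,J_{3h}}\leqq L$. If $\max_{J_{3h}}\varphi\geqq C_0Lh^s$, then $\varphi\asymp\Phi$ on $J_{2h}$ for some polynomial $\Phi$ of degree at most $m$ which is nonnegative on $R$. The constants depend only on $m$. The same is true if instead $\min_{J_{3h}}\varphi\geqq c_1Lh^s$, with constants depending also on $c_1>0$.*

PROOF. The second assertion follows from the first, because $\varphi$ is comparable to a constant when the first does not apply. For the first, rescale to $x=0$, $h=1$ and use induction on $m$. Let $M$ be the maximum of $\varphi$ and $z$ a minimizer. If $\varphi(z)\geqq M/2$, take $\Phi=M$. For large $C_0$ this covers the case $m=0$. Suppose now that $\varphi(z)<M/2$.

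If $z=\pm3$, write $\varphi(y)=\varphi(z)+|y-z|\varphi_1(y)$, where

$$\varphi_1(y)=\mp\int_0^1\varphi'(z+t(y-z))\,dt .$$

Then $\varphi_1\geqq0$, $[\varphi_1]_{s-1}\leqq L$ and $\max\varphi_1\geqq M/12$. By induction $\varphi_1\asymp\Phi_1$. Since $|y-z|\asymp1$ on $[-2,2]$, we take $\Phi=\varphi(z)+\Phi_1$.

If $z$ is interior, then $\varphi'(z)=0$. Here $m\geqq2$, since otherwise the oscillation of $\varphi$ would be at most $36L$. Write $\varphi(y)=\varphi(z)+(y-z)^2\varphi_2(y)$, where

$$\varphi_2(y)=\int_0^1(1-t)\varphi''(z+t(y-z))\,dt .$$

Then $\varphi_2\geqq0$, $[\varphi_2]_{s-2}\leqq L$ and $\max\varphi_2\geqq M/72$. By induction $\varphi_2\asymp\Phi_2$, and we take $\Phi=\varphi(z)+(y-z)^2\Phi_2$.

In Lemmas 2.3 to 2.5 we assume (i), (ii) and $0<h\leqq\ell$. With $M_h=\max_{J_h}(f+\eta/h)$, the definition of $\ell$ gives

$$L^2h^{2s}\leqq2\eta M_h/h .\tag{2.5}$$

**LEMMA 2.3.** (a) *If $\deg Q<N$, then $|Q|\leqq C\eta^{-1/2}\|Q\|_hW_h$ on $J_h$.*

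(b) *There is a polynomial $\Phi(y)=A\prod_{j=1}^k|y-\zeta_j|^2$, with $2k\leqq m$, $\zeta_j=z_j+\mathrm ib_j$ and $b_j\geqq0$, such that $f+\eta/h\asymp\Phi$ on $J_{2h}$ and*

$$W_h(y)\asymp A\prod_j(|y-\zeta_j|+\rho_h(y))^2,\qquad y\in J_h .\tag{2.6}$$

*Moreover, $c\Phi\leqq W_h\leqq C(F(J_h)+\eta)/h$ and $f\leqq CW_h$ on $J_h$.*

PROOF. Let $y\in J_h$ and $\rho=\rho_h(y)$. The interval $J_h\cap[y-\rho/2,y+\rho/2]$ has length at least $\rho/2$, and $\rho_h\geqq\rho/2$ on it. Equivalence of norms on polynomials gives $\eta\|Q\|_h^2\geqq c\rho^2Q(y)^2$, which is (a).

Lemma 2.2 applies to $\varphi=f+\eta/h$. Indeed, if $\max_{J_{3h}}\varphi<C_0Lh^s$, then (2.5) gives $\eta/h\geqq Lh^s/(2C_0)$. This yields $\Phi$. Whether $\rho=r(y)$ or $\rho=h$, the integral of $\varphi$ over $[y-\rho,y+\rho]$ lies between $\eta/2$ and $4\eta$. Hence $W_h(y)$ is comparable to the left side of

$$\frac1{2\rho}\int_{y-\rho}^{y+\rho}\Phi\asymp A\prod_j(|y-\zeta_j|+\rho)^2 .\tag{2.7}$$

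Relation (2.7) holds for all $y$ and $\rho>0$. The upper bound is clear. For the lower bound, at least half of the interval is at distance at least $\rho/(2k)$ from every $z_j$. This proves (2.6) and $W_h\geqq c\Phi$. Finally, $W_h\leqq C\max_{J_{2h}}\Phi\leqq Ch^{-1}\int_{J_h}\Phi$.

The Taylor polynomial does not approximate well in $\|\cdot\|_h$, because the weight is large near the zeros of $f$. We interpolate at those zeros instead.

**LEMMA 2.4.** *If $[u]_{s,U}\leqq3L$, there is a polynomial $P$ of degree at most $m$ with*

$$\|u-P\|_h^2\leqq C\eta,\qquad|u^{(p)}(x)-P^{(p)}(x)|\leqq C\omega_p(h).$$

PROOF. Let $\zeta_1,\cdots,\zeta_\nu$ be the roots with $|\zeta_j-x|\leqq2h$, and put $\pi(y)=\prod_{j\leqq\nu}\{(y-z_j)/h\}$. The other factors of $\Phi$ are comparable to constants on $J_h$. Hence $W_h\geqq c\Phi\geqq cM_h\pi^2$ there, and (2.5) gives

$$\|Lh^s\pi\|_h^2\leqq C\eta .\tag{2.8}$$

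Let $x_1,\cdots,x_m$ consist of $z_1,\cdots,z_\nu$ and $m-\nu$ copies of $x$. Let $P$ be the Hermite interpolant of $u$ at $x,x_1,\cdots,x_m$. In terms of divided differences,

$$u(y)-P(y)=\big(u[y,x_1,\cdots,x_m]-u[x,x_1,\cdots,x_m]\big)\prod_j(y-x_j).$$

By the Hermite–Genocchi formula, the first factor is at most $3L|y-x|^{s-m}$ in absolute value. So $|u-P|\leqq3Lh^s|\pi|$ on $J_h$, and (2.8) gives the first assertion.

If $p\leqq m-\nu$, then $u^{(p)}(x)=P^{(p)}(x)$. Otherwise $p>\nu$, because $2\nu\leqq m$. By Rolle's theorem, each derivative of $u-P$ of order at most $m$ vanishes somewhere in $J_{2h}$. Hence $|(u-P)^{(p)}(x)|\leqq CLh^{s-p}$. The polynomial

$$Q(y)=Lh^s\pi(y)\{(y-x)/h\}^{p-\nu}$$

has $Q^{(p)}=p!\,Lh^{s-p}$, and $\|Q\|_h^2\leqq C\eta$ by (2.8). Thus $Lh^{s-p}\leqq C\omega_p(h)$.

To turn a signed polynomial into an admissible perturbation of $f$, we must fill in the zeros of $f$ at small cost.

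**LEMMA 2.5.** *There is a real polynomial $v$ of degree less than $N$ with $\|v\|_h^2\leqq C\eta$ and $W_h\leqq v+Cf$ on $J_h$.*

PROOF. For real $y$ define $\tau(y)$ by $\int_{y-\tau}^{y+\tau}\Phi=\eta$, and put $V=\eta/\tau$ and $\tau_j=\tau(z_j)$. The function $\tau$ has Lipschitz constant at most one. By (2.6) and (2.7), both $\tau(y)$ and $\rho_h(y)$ satisfy $\rho A\prod(|y-\zeta_j|+\rho)^2\asymp\eta$ when $y\in J_h$. The left side grows at least linearly in $\rho$. Hence $V\asymp W_h$ on $J_h$. Put

$$q_0(y)=\sqrt A\prod_j\big(y-z_j-\mathrm i\max(b_j,\tau_j)\big).$$

By (2.7) and the Lipschitz property, $|q_0|^2\asymp V$ on $R$.

Number the roots so that $b_j<\tau_j$ exactly for $j\leqq\kappa$. For $j\leqq\kappa$, obtain $q_j$ from $q_{j-1}$ by replacing its $j$th factor by $y-z_j$. Then $|q_\kappa|^2\leqq\Phi$. Starting from $t_0=\overline{q_0}$, define the polynomials

$$t_j(y)=t_{j-1}(y)-\mathrm i\tau_j\frac{t_{j-1}(y)-t_{j-1}(z_j)}{y-z_j},\qquad v_j(y)=-\mathrm i\tau_j\,t_{j-1}(z_j)\frac{q_j(y)}{y-z_j}.$$

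They satisfy $q_{j-1}t_{j-1}=q_jt_j+v_j$.

We show by induction that $|t_j|\leqq C\sqrt V$ on $R$. On $|y-z_j|\leqq\tau_j/2$ we have $V\asymp V(z_j)$, and Markov's inequality for polynomials gives $|t_{j-1}'|\leqq C\sqrt V/\tau_j$. Outside this interval $\tau(y)\leqq3|y-z_j|$, so

$$\frac{\tau_j^2V(z_j)}{(y-z_j)^2}\leqq\frac{2\eta}{|y-z_j|}\leqq6V(y).$$

In both regions the bound for $t_j$ follows from that for $t_{j-1}$.

Since $|q_j(y)/(y-z_j)|\leqq|q_0(y)/(y-z_j-\mathrm i\tau_j)|$, we now obtain

$$\int\frac{|v_j|^2}V\leqq C\eta\int\frac{\tau_j\,dy}{(y-z_j)^2+\tau_j^2}\leqq C\eta .$$

The polynomial $v_*=\operatorname{Re}\sum_{j\leqq\kappa}v_j$ therefore has $\|v_*\|_h^2\leqq C\eta$, and

$$v_*=|q_0|^2-\operatorname{Re}(q_\kappa t_\kappa)\geqq cV-C\sqrt{\Phi V}\geqq cV/2-C\Phi .$$

On $J_h$ we have $\Phi\leqq C(f+\eta/h)$, and $\|\eta/h\|_h^2\leqq2\eta$. Take $v=C'(v_*+C''\eta/h)$ with suitable constants.

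PROOF OF THEOREM 2.1. Let $g$ be admissible in (2.1), put $u=g-f$, and take $P$ from Lemma 2.4. Since $f\leqq CW_h$ and $\mathcal H_f(u)\leqq4\eta$, (2.4) gives

$$\int_{J_h}\frac{P^2}{W_h+|P|}\leqq C\eta .$$

Put $\Lambda=\|P\|_h/\sqrt\eta$. By Lemma 2.3(a) the left side is at least $\Lambda^2\eta/(1+C\Lambda)$. Hence $\Lambda\leqq C$, and $|u^{(p)}(x)|\leqq C\omega_p(h)$. This is the upper bound in (2.3).

For the lower bound let $\|Q\|_h^2\leqq\eta$, so that $|Q|\leqq C_1W_h$ on $J_h$. With $v$ from Lemma 2.5, put

$$w_\pm=2C_1v\pm Q,\qquad u_\pm(y)=\chi((y-x)/h)\,w_\pm(y).$$

Then $w_\pm\geqq C_1W_h-Cf$ on $J_h$. It follows that $u_\pm\geqq-Cf$ and $\mathcal H_f(u_\pm)\leqq C\|w_\pm\|_h^2\leqq C\eta$. Since $h\geqq\ell/2$, Lemma 2.3(b) and (2.2) show that every polynomial $w$ of degree less than $N$ satisfies

$$\max_{J_h}w^2\leqq Ch^{-1}\|w\|_h^2\max_{J_h}W_h\leqq CL^2h^{2s}\|w\|_h^2/\eta .\tag{2.9}$$

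Hence $[u_\pm]_{s,U}\leqq CL$. Lemma 2.1 now gives

$$2|Q^{(p)}(x)|=|u_+^{(p)}(x)-u_-^{(p)}(x)|\leqq C\Omega_p(x,\eta).$$

This completes the proof.

*Remarks.* (a) If $s\leqq2$, then $\Phi$ is constant. For fixed $L$ the theorem gives

$$\Omega_p(x,\eta)\asymp\eta^{(s-p)/(s+1)}+(\eta f(x))^{(s-p)/(2s+1)},$$

which for $p=0$ is the rate of [14].

(b) Suppose $f(y)\asymp y^{2k}$ near $0$, where $0<2k<s$. Put $\lambda=\eta^{1/(2k+1)}$ and $\ell_0=\eta^{1/(2s-2k+1)}$, and let $|x|\leqq c\ell_0$. Then $\ell\asymp\ell_0$ and $W_\ell(y)\asymp(|y|+\lambda)^{2k}$. For $Q=\sum a_jy^j$,

$$\|Q\|_\ell^2\asymp\sum_{j<k}a_j^2\lambda^{2j+1-2k}+\sum_{j\geqq k}a_j^2\ell_0^{2j+1-2k}.$$

The upper bound is the triangle inequality. The lower bound comes from integrating over $|y|\leqq\lambda$ and over $\ell/4\leqq|y|\leqq\ell/2$. Consequently, with constants depending on $f$,

$$\Omega_p(x,\eta)\asymp\begin{cases}\lambda^{k+1}(|x|+\lambda)^{k-1-p}+\ell_0^{s-k}|x|^{k-p},&p<k,\\ \ell_0^{s-p},&p\geqq k.\end{cases}\tag{2.10}$$

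We next construct the estimator. Let $\eta=K_0\log n/n$. Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $r(y)$ be the distance from $y$ to its $\lceil n_1\eta\rceil$th nearest neighbor in the first part, and define $\rho_h$ and $\omega_p(h)$ from this $r$. Let $\hat P_h$ be the polynomial of degree less than $N$ such that

$$\int_{J_h}\hat P_h\,Q\,\rho_h=n_2^{-1}\sum_{i>n_1}Q(X_i)\,\rho_h(X_i)\,I(X_i\in J_h)\qquad\text{whenever }\deg Q<N .$$

For $h$ in the grid $\{2^{-j}:0\leqq j\leqq\log_2n\}$, let $I_h$ be the closed interval with center $\hat P_h^{(p)}(x)$ and half-length $K_1\omega_p(h)$. Let $\hat h$ be the largest grid point for which $\bigcap_{h\leqq\hat h}I_h$ is nonempty, and let $f_n^{(p)}(x)$ be the midpoint of this intersection.

The weight is essentially the reciprocal of the density estimate of Loftsgaarden and Quesenberry [13]. Inverse density weights also arise in local likelihood equations (Hjort and Jones [10]). The choice of $\hat h$ is the method of Lepski [12] in the form of Goldenshluger and Nemirovski [8].

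**THEOREM 2.2.** *Let $d=1$. There are constants $K_0,K_1,C$, depending only on $N$, with the following property. For every density $f$ and all large $n$ there is an event of probability at least $1-2n^{-2}$ on which*

$$|f_n^{(p)}(x)-f^{(p)}(x)|\leqq C\,\Omega_p(x,\log n/n)\tag{2.11}$$

*simultaneously for all $x,p,s,L,a$ such that $0\leqq p<s\leqq N$, $f\in\mathcal F(s,L,U)$ and $n\geqq n_0(s,L,a)$. With probability one, these events occur for all sufficiently large $n$.*

PROOF. We use the following standard inequality. Let $\mathcal G$ be a pointwise separable VC-subgraph class of functions bounded by one, and let $F_n$ be the empirical measure of either part of the sample. With probability at least $1-n^{-2}$,

$$\Big|\int g\,d(F_n-F)\Big|\leqq C\Big\{\Big(\frac{\log n}n\int g^2dF\Big)^{1/2}+\frac{\log n}n\Big\}\qquad\text{for all }g\in\mathcal G,\tag{2.12}$$

where $C$ depends only on the VC index. This is Talagrand's inequality, in the form of Giné and Guillou [6], Theorem 2.1, applied to the $O(\log n)$ subclasses $\{\int g^2dF\leqq2^j\log n/n\}$.

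Apply (2.12) to indicators of intervals and the first part of the sample. If $K_0$ is large, it shows that $r$ is a radius function.

Now condition on the first part. Apply (2.12) to the second part and to those functions $Q\rho_h1_J$ which are bounded by one, where $J$ is an interval, $h>0$ and $\deg Q<N$. Their subgraphs are Boolean combinations of the sets $\{y\in J\}$, $\{r(y)\leqq h\}$, $\{t<Q(y)r(y)\}$, $\{t<hQ(y)\}$ and $\{t<0\}$. The VC index is therefore bounded in terms of $N$. We work on the intersection of these two events.

Let $h\leqq\ell$ and $\|Q\|_h^2\leqq\eta$. By Lemma 2.3, the function $g=Q1_{J_h}/W_h$ has $|g|\leqq C$ and $\int g^2dF\leqq C\eta$. Thus (2.12) gives

$$\Big|\int_{J_h}(\hat P_h-f)\,Q/W_h\Big|\leqq C\eta .$$

Take $P$ from Lemma 2.4 with $u=f$. By the Cauchy–Schwarz inequality, the same bound holds with $P$ in place of $f$. Since $Q$ is arbitrary, $\|\hat P_h-P\|_h\leqq C\sqrt\eta$. For a suitable $K_1$ we conclude that $f^{(p)}(x)\in I_h$ for all grid points $h\leqq\ell$.

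By (2.2), $(\eta/L)^{1/(s+1)}\leqq\ell\leqq(2\eta/L^2)^{1/(2s+2)}$. For $n\geqq n_0$ the grid therefore contains a point $h_*\in[\ell/2,\ell]$, and $\hat h\geqq h_*$. Both $f_n^{(p)}(x)$ and $f^{(p)}(x)$ lie in $I_{h_*}$. Theorem 2.1 now gives (2.11), and the Borel–Cantelli lemma gives the last assertion.

*Remarks.* (a) The bound (2.11), including the logarithm, is sharp at this confidence level. Choose $g$ in (2.1), with $\eta=\log n/n$, such that $|g^{(p)}(x)-f^{(p)}(x)|\geqq\Omega_p/2$. The two error probabilities of any test of $f$ against $g$ add up to at least $\frac12(1-\eta/2)^{2n}$, which exceeds $1/(4n)$ for large $n$. So every estimator errs by at least $\Omega_p/4$, with probability at least $1/(8n)$, under $f$ or under $g$.

(b) If $a=\infty$, then $f$ is bounded, and (2.9) gives $\Omega_p\leqq CL\ell^{s-p}=O((\log n/n)^{(s-p)/(2s+1)})$ uniformly in $x$. The classical almost sure uniform rate is thus the worst case of (2.11).

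(c) Let $f(y)\asymp y^2$ near $0$ and $s>2$. Consider $n^{-1}\sum c_i^{-1}K((x-X_i)/c_i)$, where $K$ is a fixed bounded kernel of compact support and the $c_i$ are deterministic. This covers ordinary and recursive kernel estimators. For small $|x|$ and $c_i$, the $i$th summand has variance at least $c(x^2+c_i^2)/c_i\geqq c|x|$. At $x=(\log n/n)^{(s+1)/(6s-3)}$ the standard deviation is therefore at least $cn^{-(7s-2)/(12s-6)}$. By (2.10), the error of $f_n(x)$ is $O((\log n/n)^{2/3})$, and $(7s-2)/(12s-6)<2/3$.

We turn to several dimensions. From now on $U=R^d$, we omit $U$ from the notation, and constants may depend on $d,s,L$.

**THEOREM 2.3.** *Let $d\geqq2$, $L>0$ and $x\in R^d$.*

(i) *Let $s\leqq4$ and $Tf=\partial^\alpha f(x)$ with $|\alpha|<s$. There is an estimator $T_n$, depending on $s$ and $L$, such that for all large $n$ and all $f\in\mathcal F(s,L)$,*

$$\mathrm P_f\big[\,|T_n-Tf|>C(\log n)\,\Omega(T,\log n/n)\big]\leqq n^{-2}.$$

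(ii) *Let $s>4$ and $Tf=\partial_1f(x)$. There is $\gamma>0$ such that, for all large $n$ and every estimator $T_n$, some $f\in\mathcal F(s,L)$ has*

$$\mathrm P_f\big[\,|T_n-Tf|\geqq n^\gamma\,\Omega(T,\log n/n)\big]\geqq1/4 .$$

PROOF. We take $x=0$, write $y=(y_1,y')$, and let $B_\rho$ be the ball of radius $\rho$ about $0$. Part (i) depends on the following lemma. Its splitting along the direction of largest curvature follows an idea of Fefferman and Phong [5].

**LEMMA 2.6.** *Let $s\leqq4$, $f\in\mathcal F(s,L)$ and $W(y)=f(y)+|y|^s+\eta$, where $\eta$ is small. If $[u]_s\leqq1$ and $\mathcal H_W(u)\leqq\eta$, then $|Tu|\leqq C\log(1/\eta)\,\Omega(T,\eta)$.*

PROOF. *Step 1: two scales.* Put

$$\mathcal J(\rho)=\int_{B_\rho}\frac{\rho^{2s}}{f+\rho^s},\qquad M(\rho)=\rho^s+\max_{B_\rho}f .$$

The function $\mathcal J$ is increasing. Choose $t$ and $\ell$ with $\mathcal J(t)=\eta$ and $\ell^{2s+d}=\eta M(\ell)$. Both tend to zero with $\eta$, and $\eta\leqq Ct^{s+d}$, $\eta\leqq\ell^{s+d}$. For polynomials $Q$ of degree at most $m$,

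$$|TQ|\leqq C\,\Omega\,t^{-s}\max_{B_t}|Q| .\tag{2.13}$$

To see this, normalize so that $\max_{B_t}|Q|=t^s$ and apply Lemma 2.1 to $\chi(y/t)(t^s\pm Q)$.

Let $P$ be the Taylor polynomial of $u$ at $0$, so that $|u-P|\leqq C|y|^s$. On $B_\ell$ we have $W\leqq CM(\ell)$. Hence $\int_{B_\ell}P^2/(M(\ell)+|P|)\leqq C\eta$. If $\max_{B_\ell}|P|=\Lambda\ell^s$ with $\Lambda\geqq1$, then by (2.4) this integral is at least $c\Lambda\eta$. Thus

$$\max_{B_\ell}|P|\leqq C\ell^s .\tag{2.14}$$

If $\ell\leqq C_2t$, the lemma follows from (2.13) and (2.14). We assume from now on that $\ell>C_2t$, where $C_2$ is large compared with the constants below.

*Step 2: the shape of $f$.* Let $f_j$ be the homogeneous part of degree $j$ of the Taylor polynomial of $f$, with $f_j=0$ for $j>m$. Let $A$ be the operator norm of the Hessian of $f_2$. Nonnegativity of $f$ at $\pm y$ and $\pm2y$ gives

$$|f_1(y)|+|f_3(y)|\leqq C(f(0)+A|y|^2+|y|^s).\tag{2.15}$$

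In particular $M(\ell)\leqq C(f(0)+A\ell^2+\ell^s)$.

Define $w\geqq0$ by $Aw^2+w^s=f(0)$. We claim that $w\leqq Ct$, and may suppose $w>0$. By (2.15) at $|y|=w$, we have $f\geqq f(0)/2$ on $B_{cw}$. Put $w_1=\min(w,\ell)$. Then $M(\ell)\leqq Cf(0)(\ell/w_1)^{2s+d}$, so for small $c$,

$$\mathcal J(cw_1)\leqq C(cw_1)^{2s+d}/f(0)\leqq\eta .$$

Hence $w_1\leqq Ct$, and the claim follows because $\ell>C_2t$.

We now have $c\ell^s(\ell/t)^{s+d}\leqq M(\ell)\leqq C(A\ell^2+\ell^s)$. Therefore $s>2$, the length $R_0=A^{1/(s-2)}$ is a large multiple of $\ell$, and $M(\ell)\leqq CA\ell^2$. The number $\sigma=\ell^{2s-2}/A$ satisfies

$$\sigma\leqq\ell^s,\qquad\sigma\ell^d\leqq C\eta .$$

Using (2.15) at $|y|=w$ and at $|y|=R_0$, we find $|\nabla f(0)|\leqq CAt$ and $|f_3(y)|\leqq CA|y|^3/R_0$. On $B_{3\ell}$ the Hessian of $f$ thus differs from its value at $0$ by at most $A/2$.

Rotate the coordinates so that the first axis is an eigenvector of the Hessian at $0$ with eigenvalue $\pm A$. The sign is positive, because $f(\ell e_1)+f(-\ell e_1)\geqq0$. Put

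$$D=A^{-1}\partial_1(f_1+f_2+f_3)=y_1+b+q(y).$$

Here $|b|\leqq C_3t$, and $q$ is a quadratic form with $|q(y)|\leqq C|y|^2/R_0$. Also $|\partial_1f-AD|\leqq C|y|^{s-1}$.

For $y\in B_\ell$, nonnegativity of $f$ at $y-cA^{-1}\partial_1f(y)e_1$ gives $(\partial_1f)^2\leqq CAf$. Hence

$$AD^2\leqq C(f+\sigma)\qquad\text{on }B_\ell .\tag{2.16}$$

*Step 3: division by $D$.* For a power series $E$ put $\|E\|=\sum|E_\beta|\ell^{|\beta|}$ and $\mathcal SE=(E-E|_{y_1=0})/y_1$. This norm is submultiplicative, $\|\mathcal SE\|\leqq\|E\|/\ell$, and $\|D-y_1\|\leqq\ell/2$. By the contraction principle, the equation

$$E=\mathcal SP-\mathcal S\{E(D-y_1)\}$$

has a solution, and $\|E\|\leqq C\ell^{s-1}$ by (2.14). The series $P-ED$ depends only on $y'$ and has norm at most $C\ell^s$. Let $P_0(y')$ be its part of degree at most $m$. Then

$$Tu=T(ED)+TP_0,\qquad|u-ED-P_0|\leqq C|y|^s\quad\text{on }B_\ell .$$

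By (2.16), $(ED)^2\leqq C\sigma(f+\sigma)$ on $B_\ell$, so $(ED)^2/(f+|ED|)\leqq C\sigma$ there. For a suitable $C'$, the functions $u_\pm=\chi(2y/\ell)(C'\sigma\pm ED)$ therefore satisfy $u_\pm\geqq-Cf$ and $\mathcal H_f(u_\pm)\leqq C\eta$. Cauchy's estimates give $[u_\pm]_s\leqq C$. By Lemma 2.1, $|T(ED)|\leqq C\Omega$.

*Step 4: the remainder $P_0$.* Let $\rho=\max(1,4C_3)\,t\leqq\ell$. On $B_\rho$ we have $W\leqq C(f+\rho^s)$. By Step 3 and (2.4),

$$\int_{B_\rho}\frac{P_0^2}{f+\rho^s+|P_0|}\leqq C(\eta+\sigma\rho^d+\mathcal J(\rho))\leqq C\mathcal J(\rho).\tag{2.17}$$

For $|y'|\leqq\rho$,

$$|\partial_1f(-b,y')|\leqq C(A\rho^2/R_0+\rho^{s-1})\leqq C(A\rho^s)^{1/2},$$

where the last step uses $s\leqq4$. Put $\varphi(y')=f(-b,y')+\rho^s$. Since $\partial_1^2f\asymp A$, Taylor's formula in $y_1$ gives

$$f(y)+\rho^s\asymp\varphi(y')+A(y_1+b)^2\qquad\text{on }B_\rho .\tag{2.18}$$

Let $S=\max_{|y'|\leqq\rho}\varphi$. By (2.15), $S\leqq CA\rho^2$. Consider a line through a maximizing point, parametrized by arc length $\theta$ from that point. By Lemma 2.2, $\varphi$ is comparable on $|\theta|\leqq2\rho$ to a nonnegative polynomial of degree at most two. So either $\varphi\geqq cS$ there, or $\varphi\geqq cS(\theta-\theta_0)^2/\rho^2$ for some $\theta_0$. Also $\varphi\geqq\rho^s$. Integrating in $y_1$ by (2.18), and then in polar coordinates about the maximizing point, we obtain

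$$\mathcal J(\rho)\leqq C\rho^{2s}A^{-1/2}\int_{|y'|\leqq\rho}\varphi^{-1/2}\leqq C\rho^{2s+d-1}(AS)^{-1/2}\log(1/\eta).$$

Suppose that $\max_{|y'|\leqq\rho/2}|P_0|=\Lambda\rho^s$ with $\Lambda\geqq1$. Restrict the integral in (2.17) to $|y'|\leqq\rho/2$ and $|y_1+b|\leqq c(S/A)^{1/2}$. By (2.4) and (2.18) it is at least $c\Lambda\rho^{2s+d-1}(AS)^{-1/2}$. Hence $\Lambda\leqq C\log(1/\eta)$, and (2.13) completes the proof.

PROOF OF THEOREM 2.3. (i) Let $\eta=\log n/n$. Consider the weights

$$W=|Q|+C_4(|y|^s+\eta),$$

where $\deg Q\leqq m$ and the coefficients of $Q$ lie in $\eta\mathbb Z\cap[-C_4,C_4]$. There are at most $n^C$ of them. If $C_4$ is large, rounding the Taylor polynomial of $f$ gives one such weight $W_*$ with $f\leqq W_*\leqq C(f+|y|^s+\eta)$.

Let $\|\cdot\|_W$ be the Minkowski functional of $\{u:\mathcal H_W(u)\leqq\eta\}$ on $L_1$, and put

$$\omega_W=\sup\{Tu:\ u\in L_1,\ [u]_s\leqq1,\ \|u\|_W\leqq1\}.$$

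Discard any $W$ for which this is infinite. Lemma 2.6 gives $\omega_{W_*}\leqq C(\log n)\Omega$.

We obtain linear estimators by duality, as in [4]. We have $|Tu|\leqq\omega_W([u]_s+\|u\|_W)$ and $\|u\|_W\leqq\|u\|_{L_1}/\eta$. By the Hahn–Banach theorem there is a function $k_W$, with $|k_W|\leqq\omega_W/\eta$, such that for integrable $u$ and $v$,

$$\Big|Tu-\int k_Wu\Big|\leqq\omega_W[u]_s,\qquad\Big|\int k_Wv\Big|\leqq\omega_W\|v\|_W .$$

Taking for $v$ a multiple of $k_WW$ restricted to a large ball gives $\eta\int k_W^2W\leqq\omega_W^2$.

Let $F_n$ now be the empirical measure of the whole sample. Apply Bernstein's inequality to every $k_W$ and $k_W^2$. With probability at least $1-n^{-2}$, for all $W$,

$$\Big|\int k_W\,dF_n-Tf\Big|\leqq Ce_W,\qquad e_W:=\omega_W+\Big(\eta\int k_W^2dF_n\Big)^{1/2}\asymp\omega_W+\Big(\eta\int k_W^2dF\Big)^{1/2}.$$

Let $T_n=\int k_W\,dF_n$ for the $W$ which minimizes $e_W$. Since $e_{W_*}\leqq C\omega_{W_*}$, part (i) follows.

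(ii) We construct densities with a valley whose deepest parts are placed at random. They would be very informative if their positions were known, but they cannot be located from the sample.

Since $3/(s-1)<4/s$, we can fix $\kappa>0$ such that the quantities

$$\mu=\lambda^{1+\kappa},\qquad t=\mu^{3/(s-1)},\qquad b=\lambda^{4/s}$$

satisfy $b/t\leqq\lambda^{13\kappa}$ for $0<\lambda<1$. Determine $\lambda$ by $n\mu^6t^{d-1}=\lambda$. It is a negative power of $n$.

Let $\varepsilon>0$ be small and fixed. Let $\bar f$ be a density with $[\bar f]_s\leqq L/2$ which equals $\varepsilon(y_1^4+\lambda^4+\mu^4)$ on a fixed neighborhood of $0$. One is obtained by cutting off this function and putting the remaining mass in a wide smooth bump elsewhere.

Choose a smooth $\psi$ supported in $(-1/2,1/2)^d$, even in $y_1$, with $|\psi|\leqq1$ and $\int\psi=0$. We require that $\psi=\pm1$ on $[-1/4,1/4]\times S_\pm$ for two cubes $S_\pm$. For $j\in\mathbb Z^{d-1}$ with $|j|\leqq t/b$, and for signs $\theta$ and $\xi_j$, put

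$$u_0(y)=\mu^3y_1\chi(y/t),\qquad\psi_j(y)=\lambda^4\psi(y_1/b,\ y'/b-j),$$

$$f_{\theta,\xi}=\bar f+\varepsilon\Big(\theta u_0+\sum_j\xi_j\psi_j\Big).$$

Since $\mu^3|y_1|\leqq y_1^4+\mu^4$, these are densities. They lie in $\mathcal F(s,L)$ for small $\varepsilon$, and $Tf_{\theta,\xi}=\varepsilon\theta\mu^3$.

Let $P_\theta$ be the law of the sample when the $\xi_j$ are independent fair signs. We use the second moment method of Ingster [11]. By parity, $\int u_0\psi_j/\bar f=0$. Moreover,

$$n\varepsilon^2\int\frac{u_0^2}{\bar f}\leqq\frac{C\varepsilon n\mu^6t^{d-1}}\lambda=C\varepsilon,\qquad \beta_j:=n\varepsilon^2\int\frac{\psi_j^2}{\bar f}\leqq C\varepsilon n\lambda^5b^{d-1}=C\varepsilon\lambda^{-6\kappa}(b/t)^{d-1}.$$

Thus $\sum\beta_j^2\leqq C\varepsilon^2\lambda^\kappa$, and

$$1+\chi^2(P_\theta,\bar f^{\otimes n})\leqq e^{C\varepsilon}\prod_j\cosh\beta_j\leqq e^{C'\varepsilon}.$$

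For small $\varepsilon$, the total variation distance between $P_1$ and $P_{-1}$ is at most $1/2$. Every estimator therefore errs by at least $\varepsilon\mu^3$, with probability at least $1/4$, at some $f=f_{\theta,\xi}$.

It remains to bound $\Omega$ at this $f$. Let $\tau=t\lambda^{\kappa/d}$, so that $\tau/b\to\infty$. Each cell contains a plateau on which $\xi_j\psi_j=-\lambda^4$, and $\mu\leqq b/4$ for large $n$. Hence there is a set $S\subset\{|y'|\leqq\tau\}$, of measure at least $c\tau^{d-1}$, such that $f\leqq C\mu^4$ on $[-\mu,\mu]\times S$.

Polynomials $Q$ in $y'$ of degree at most $m$ satisfy $\max_{|y'|\leqq\tau}Q^2\leqq C\tau^{1-d}\int_SQ^2$, by the Remez inequality. Their reproducing kernel in $L_2(S)$ therefore gives a function $k_2$, supported on $S$, with $|k_2|\leqq C\tau^{1-d}$ and $\int k_2Q=Q(0)$. Let $k_1$ be bounded and supported on $[-1,1]$, with $\int k_1Q=Q'(0)$ for univariate $Q$ of degree at most $m$. Put $k(y)=\mu^{-2}k_1(y_1/\mu)k_2(y')$.

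Let $g$ be admissible in (2.1) with $\eta=\log n/n$, and put $u=g-f$. Taylor expansion, first in $y_1$ and then in $y'$, gives

$$\Big|Tu-\int ku\Big|\leqq C(\mu^{s-1}+\tau^{s-1})=C\mu^3\big(\mu^{s-4}+\lambda^{\kappa(s-1)/d}\big).$$

Write $u=2\sqrt f\,\Delta+\Delta^2$ with $\Delta=\sqrt g-\sqrt f$. Since $\int k^2f\leqq C\mu\tau^{1-d}$ and $|k|\leqq C\mu^{-2}\tau^{1-d}$,

$$\Big|\int ku\Big|\leqq2\Big(\eta\int k^2f\Big)^{1/2}+\eta\sup|k|\leqq C\mu^3(\sqrt\delta+\delta),\qquad\delta=\lambda^{\kappa/d}\log n .$$

So $\Omega(T,\log n/n)\leqq\varepsilon\mu^3n^{-\gamma}$ for some $\gamma>0$ and all large $n$, uniformly in $\theta$ and $\xi$. This proves (ii).

*Remark.* We do not know whether the factor $\log n$ in Theorem 2.3(i) can be removed, or whether that part holds with $s$ and $L$ unknown.
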